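# Technical Note: Analyzing the Stein Correction by Randomizing Its Finite Difference

Claude

*Autonomous unpublished manuscript*

Gupta, Huang, and Rusmevichientong bound the error of the Stein correction uniformly over a policy class of finite VC dimension. This note gives a short, elementary proof of their theorem, with explicit constants and a better dependence on the confidence level. The error evaluates each decision rule at three points. We pick one of them at random and condition on its location, after which Sauer's lemma and one Chernoff bound take the place of empirical process theory.

## 1. Introduction

Gupta and Rusmevichientong (2021) introduced the Stein correction to remove the optimism from the in-sample value of a linear program with many noisy objective coefficients. Their Theorem 4.3 bounds its error uniformly over a policy class by proving that the optimal dual variables converge. Gupta, Huang, and Rusmevichientong (2024) analyze another correction along similar lines. A follow-up note (Gupta, Huang, and Rusmevichientong, n.d.), henceforth GHR, avoids dual convergence by taking a supremum over all dual vectors. Its Theorem 1 is the result we reprove, and its proof is the simplest earlier one we know.

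That proof still hands its main step to empirical process theory. It separates the in-sample bias from the correction, centers both, and bounds three suprema with maximal inequalities from Pollard (1990). These inequalities rest in turn on symmetrization, chaining, and Orlicz norms.

We show that this machinery is unnecessary if the bias and the correction are kept together. After standardization, a coordinate with noise $\xi$ and binary decision rule $g$ contributes

$$\xi g(\xi)-\frac{g(\xi+h)-g(\xi-h)}{2h}$$

to the error. This is the average of $Ug(Y)$, where $Y$ is a random one of the three evaluation points and $U$ is a weight that does not depend on $g$. Conditioning on $Y$ fixes the decision $g(Y)$, yet leaves $U$ with a mean close to zero. The infinite policy class thus becomes a finite list of sums of independent, nearly centered variables.

We retain GHR's rounding step and worst-case dual vector. Conditioning to make a class finite goes back to Vapnik and Chervonenkis (1971). Our randomization resembles the coupled bootstrap of Oliveira, Lei, and Tibshirani (2024), which adds Gaussian noise to split an observation into independent training and test parts. Closest to it is Chen et al. (2025, Remark 1), who identify a Gaussian-kernel Stein estimator as the average of a coupled bootstrap estimator. Those constructions concern different estimators and rely on exact independence. We have not seen the three-point version, or its use in place of symmetrization, elsewhere.

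## 2. Model Setup and Main Result

The model is that of GHR. Let $n\ge2$ and $m\ge1$, fix $\boldsymbol A_1,\dots,\boldsymbol A_n,\boldsymbol b\in\mathbb R^m$, and suppose that

$$\mathcal X=\Big\{\boldsymbol x\in[0,1]^n:\ \sum_{j=1}^n\boldsymbol A_jx_j\le\boldsymbol b\Big\}$$

is nonempty. We wish to maximize $\boldsymbol\mu^\top\boldsymbol x$ over $\mathcal X$, but $\boldsymbol\mu$ is unknown. We observe independent $Z_j\sim\mathcal N(\mu_j,1/\nu_j)$ with known precisions $\nu_j$, along with deterministic covariates $\boldsymbol W_j\in\mathcal W$. Write $\nu_{\min}=\min_j\nu_j$.

Each member of a nonempty class $\mathcal F$ of functions $f:\mathbb R\times\mathcal W\to\mathbb R$ determines a policy

$$\boldsymbol x(f,\boldsymbol Z)\in\operatorname*{arg\,max}_{\boldsymbol x\in\mathcal X}\ \sum_{j=1}^nf(Z_j,\boldsymbol W_j)x_j.\tag{1}$$

Let $(\boldsymbol\lambda(f,\boldsymbol Z),\boldsymbol\theta(f,\boldsymbol Z))$ be an optimal basic feasible solution of the dual problem

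$$\min_{\boldsymbol\lambda\ge0,\ \boldsymbol\theta\ge0}\ \boldsymbol b^\top\boldsymbol\lambda+\sum_{j=1}^n\theta_j\qquad\text{s.t.}\quad\theta_j\ge f(Z_j,\boldsymbol W_j)-\boldsymbol A_j^\top\boldsymbol\lambda,\quad j=1,\dots,n.\tag{2}$$

Every $\boldsymbol\lambda\in\mathbb R^m_+$ defines threshold rules $x_j(f,z,\boldsymbol\lambda)=\mathbb I\{f(z,\boldsymbol W_j)\ge\boldsymbol A_j^\top\boldsymbol\lambda\}$. With $\sigma_j=\nu_j^{-1/2}$, the Stein correction with step size $h$ is

$$B(f,\boldsymbol Z,\boldsymbol\lambda)=\sum_{j=1}^n\frac{\sigma_j}{2h}\Big(x_j(f,Z_j+h\sigma_j,\boldsymbol\lambda)-x_j(f,Z_j-h\sigma_j,\boldsymbol\lambda)\Big).\tag{3}$$

We study the difference between the corrected in-sample value and the true value,

$$\mathrm{Err}(f)=\boldsymbol Z^\top\boldsymbol x(f,\boldsymbol Z)-B(f,\boldsymbol Z,\boldsymbol\lambda(f,\boldsymbol Z))-\boldsymbol\mu^\top\boldsymbol x(f,\boldsymbol Z).$$

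### 2.1. Main Results

The hypotheses are also those of GHR.

**Assumption 1 (Bounded Complexity).** *The class*

$$\mathcal R(\mathcal F)=\big\{(z,\boldsymbol W,\boldsymbol A)\mapsto\mathbb I\{f(z,\boldsymbol W)\ge\boldsymbol A^\top\boldsymbol\lambda\}\ :\ f\in\mathcal F,\ \boldsymbol\lambda\in\mathbb R_+^m\big\}$$

*has VC dimension at most $V$.*

Necessarily $V\ge1$, since for one of the two choices $\boldsymbol A=\pm(1,0,\dots,0)$ the indicator changes value as $\lambda_1$ grows.

**Assumption 2 (Dual Non-Degeneracy).** *Almost surely, for every $f\in\mathcal F$ the solution $(\boldsymbol\lambda(f,\boldsymbol Z),\boldsymbol\theta(f,\boldsymbol Z))$ is non-degenerate. That is, exactly $n+m$ constraints of Problem (2), counting sign constraints, are active there.*

**Theorem 1 (Uniform Error Bound).** *Let Assumptions 1 and 2 hold, and let $0<h<1$ and $0<\epsilon<1$. With probability at least $1-\epsilon$,*

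$$\sup_{f\in\mathcal F}|\mathrm{Err}(f)|\le\frac1{\sqrt{\nu_{\min}}}\left(\frac{h^2n}2+\frac1h\sqrt{8n\Big(V\log(n+1)+\log\frac4\epsilon\Big)}+m\sqrt{2\log\frac{4n}\epsilon}\right),\tag{4}$$

*and consequently*

$$\sup_{f\in\mathcal F}|\mathrm{Err}(f)|\le\frac{h^2n}{2\sqrt{\nu_{\min}}}+9\left(m+\frac{\sqrt{Vn}}h\right)\sqrt{\frac{\log n}{\nu_{\min}}}\,\log\frac2\epsilon.\tag{5}$$

Inequality (5) gives Theorem 1 of GHR with $C=9$. (There the probability $1-\epsilon$ is specified in the proof.) The same argument yields their second theorem.

**Assumption 3 (General Position).** *Almost surely, for every $f\in\mathcal F$ the origin and the $n$ points $(f(Z_j,\boldsymbol W_j),\boldsymbol A_j)$ are in general position in $\mathbb R^{m+1}$. In particular, no hyperplane contains $m+2$ of these $n+1$ points.*

**Theorem 2 (Uniform Error Bound under General Position).** *Theorem 1 remains true with Assumption 3 in place of Assumption 2.*

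**Corollary 1 (Regret of the Selected Policy).** *In the setting of either theorem, suppose $V<n$ and take $h=(V/n)^{1/6}$. If $\hat f$ maximizes the corrected in-sample value over $\mathcal F$, then with probability at least $1-\epsilon$,*

$$\sup_{f\in\mathcal F}\boldsymbol\mu^\top\big(\boldsymbol x(f,\boldsymbol Z)-\boldsymbol x(\hat f,\boldsymbol Z)\big)\le20\big(m+V^{1/3}n^{2/3}\big)\sqrt{\frac{\log n}{\nu_{\min}}}\,\log\frac2\epsilon.$$

*Proof.* The left side is at most $2\sup_f|\mathrm{Err}(f)|$. Apply (5), using $h^2n=\sqrt{Vn}/h=V^{1/3}n^{2/3}$ and $\sqrt{\log n}\,\log(2/\epsilon)\ge1/2$. □

## 3. Proof of Theorem 1

Beyond complementary slackness and elementary probability, we quote only Sauer's lemma: *a class of binary functions of VC dimension at most $V$ produces at most $(n+1)^V$ distinct vectors of values on any $n$ points* (Sauer, 1972; Wainwright, 2019, Prop. 4.18). Two short lemmas are proved after the main argument.

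*Proof of Theorem 1.* Put $\sigma=\nu_{\min}^{-1/2}$ and write $Z_j=\mu_j+\sigma_j\xi_j$, so that the $\xi_j$ are independent standard normals. For $f\in\mathcal F$ and $\boldsymbol\lambda\in\mathbb R^m_+$, abbreviate $g_j(y)=x_j(f,\mu_j+\sigma_jy,\boldsymbol\lambda)$ and set

$$D(f,\boldsymbol\lambda)=\sum_{j=1}^n\sigma_j\left(\xi_jg_j(\xi_j)-\frac{g_j(\xi_j+h)-g_j(\xi_j-h)}{2h}\right).$$

Replacing the policy by its threshold rules turns $\mathrm{Err}(f)$ into $D(f,\boldsymbol\lambda(f,\boldsymbol Z))$. By Lemma 1, this changes at most $m$ coordinates of the policy, each by at most one. Hence, as in GHR, almost surely

$$\sup_f|\mathrm{Err}(f)|\le m\sigma\max_j|\xi_j|+\sup_{f,\boldsymbol\lambda}|D(f,\boldsymbol\lambda)|.\tag{6}$$

Now randomize. Making the choices independently of each other and of $\boldsymbol\xi$, let

$$(Y_j,U_j)=\begin{cases}(\xi_j,\ 2\xi_j)&\text{with probability }1/2,\\(\xi_j+h,\ -2/h)&\text{with probability }1/4,\\(\xi_j-h,\ 2/h)&\text{with probability }1/4.\end{cases}\tag{7}$$

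The pairs $(Y_j,U_j)$ are i.i.d. Averaging over the finitely many choices gives, for every $\boldsymbol\xi$, $f$ and $\boldsymbol\lambda$,

$$D(f,\boldsymbol\lambda)=\mathbb E\Big[\sum_{j=1}^n\sigma_jU_j\,g_j(Y_j)\ \Big|\ \boldsymbol\xi\Big].\tag{8}$$

Let $\Pi(\boldsymbol Y)\subseteq\{0,1\}^n$ be the set of vectors $(g_j(Y_j))_{j=1}^n$ obtained as $f$ and $\boldsymbol\lambda$ vary. Sauer's lemma, applied to $\mathcal R(\mathcal F)$ at the points $(\mu_j+\sigma_jY_j,\boldsymbol W_j,\boldsymbol A_j)$, gives $|\Pi(\boldsymbol Y)|\le(n+1)^V$. For every real $t$,

$$\begin{aligned}
\mathbb E\sup_{f,\boldsymbol\lambda}e^{tD(f,\boldsymbol\lambda)}
&\le\mathbb E\sum_{\boldsymbol v\in\Pi(\boldsymbol Y)}\ \prod_{j=1}^ne^{t\sigma_jU_jv_j}\\
&=\mathbb E\sum_{\boldsymbol v\in\Pi(\boldsymbol Y)}\ \prod_{j=1}^n\mathbb E\big[e^{t\sigma_jU_jv_j}\mid Y_j\big]\\
&\le(n+1)^V\prod_{j=1}^n\mathbb E\max\Big\{1,\ \mathbb E\big[e^{t\sigma_jU_j}\mid Y_j\big]\Big\}\\
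&\le(n+1)^V\exp\left(\frac{n\sigma|t|h^2}2+\frac{2n\sigma^2t^2}{h^2}\right).
\end{aligned}\tag{9}$$

The first line applies Jensen's inequality to (8) and bounds one term by the whole sum. The second conditions on $\boldsymbol Y$, which fixes $\Pi(\boldsymbol Y)$ and leaves the $U_j$ independent. The third uses $v_j\in\{0,1\}$, the bound on $|\Pi(\boldsymbol Y)|$, and the independence of the $Y_j$. The fourth is Lemma 2.

Let $L=V\log(n+1)+\log(4/\epsilon)$ and $t=(h/\sigma)\sqrt{L/(2n)}$. Markov's inequality and (9), at $t$ and at $-t$, show that with probability at least $1-\epsilon/2$,

$$\sup_{f,\boldsymbol\lambda}|D(f,\boldsymbol\lambda)|\le\frac{n\sigma h^2}2+\frac{2n\sigma^2t}{h^2}+\frac Lt=\sigma\left(\frac{h^2n}2+\frac{\sqrt{8nL}}h\right).$$

Since $\mathbb P(|\xi_j|>u)\le2e^{-u^2/2}$, we also have $\max_j|\xi_j|\le\sqrt{2\log(4n/\epsilon)}$ with probability at least $1-\epsilon/2$. Substituting both bounds into (6) proves (4).

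For (5), note that $\alpha=\log n$ and $\beta=\log(2/\epsilon)$ are both at least $\log2$, so $\alpha+\beta\le5\alpha\beta^2$. Therefore $8L\le16V(\alpha+\beta)\le80V\alpha\beta^2$ and $2\log(4n/\epsilon)\le4(\alpha+\beta)\le20\alpha\beta^2$. □

Assumption 2 entered only through Lemma 1, so Theorem 2 follows as well.

Like GHR, we take the measurability of suprema over the class for granted. It suffices that the sets $\{\boldsymbol y:\boldsymbol v\in\Pi(\boldsymbol y)\}$ be Lebesgue measurable, since Markov's inequality can then be applied to the conditional expectation, given $\boldsymbol\xi$, of the first sum in (9). This holds, for example, whenever $\mathcal F$ has a jointly Borel parametrization by a Euclidean parameter.

It remains to prove the two lemmas. The first is Lemma 1 of GHR, and we include their argument for completeness.

**Lemma 1 (Rounding).** *Under Assumption 2 or Assumption 3, almost surely, for every $f\in\mathcal F$ there are at most $m$ indices $j$ with $x_j(f,\boldsymbol Z)\ne x_j(f,Z_j,\boldsymbol\lambda(f,\boldsymbol Z))$.*

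*Proof.* Let $r_j=f(Z_j,\boldsymbol W_j)-\boldsymbol A_j^\top\boldsymbol\lambda(f,\boldsymbol Z)$, so that $\theta_j=\max\{r_j,0\}$ at the dual optimum. Complementary slackness gives $x_j(f,\boldsymbol Z)=1$ if $r_j>0$ and $x_j(f,\boldsymbol Z)=0$ if $r_j<0$. It therefore suffices to bound the number $k$ of indices with $r_j=0$.

For each $j$, one of the constraints $\theta_j\ge0$ and $\theta_j\ge r_j$ is active, and both are when $r_j=0$. Assumption 2 thus gives $n+k\le n+m$. Alternatively, the origin and the $k$ points $(f(Z_j,\boldsymbol W_j),\boldsymbol A_j)$ with $r_j=0$ lie in the hyperplane orthogonal to $(1,-\boldsymbol\lambda(f,\boldsymbol Z))$. Assumption 3 thus gives $k+1\le m+1$. □

The second lemma concerns a single standard normal variable $\xi$ and does not involve the policy class.

**Lemma 2 (One Coordinate).** *Let $(Y,U)$ be obtained from $\xi$ as in (7), with $0<h<1$. For every real $s$,*

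$$\mathbb E\max\big\{1,\ \mathbb E[e^{sU}\mid Y]\big\}\le\exp\left(\frac{|s|h^2}2+\frac{2s^2}{h^2}\right).$$

*Proof.* Let $g(Y)$ be the indicator that $\mathbb E[e^{sU}\mid Y]>1$. The left side equals $\mathbb Ee^{sUg(Y)}$. Because $g$ is binary and $1\le e^a-a$ for all real $a$,

$$e^{sUg(Y)}\le e^{sU}-sU+sUg(Y).\tag{10}$$

By (7), $\mathbb EU=0$ and

$$\mathbb Ee^{sU}=\tfrac12e^{2s^2}+\tfrac12\cosh(2s/h)\le e^{2s^2/h^2}.$$

For the last term of (10), let $\varphi$ be the standard normal density. Shifting variables and using $y\varphi(y)=-\varphi'(y)$ gives

$$\mathbb E[Ug(Y)]=\int g(y)\left(\frac{\varphi(y+h)-\varphi(y-h)}{2h}-\varphi'(y)\right)dy.\tag{11}$$

By Taylor's formula, the expression in parentheses equals $\frac1{4h}\int_{-h}^h(h-|u|)^2\varphi'''(y+u)\,du$. Hence

$$\big|\mathbb E[Ug(Y)]\big|\le\frac{h^2}6\int|\varphi'''(y)|\,dy=\frac{h^2}6\,\mathbb E|\xi^3-3\xi|\le\frac{h^2}2,$$

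where the last step uses $\mathbb E(\xi^3-3\xi)^2=6$. Taking expectations in (10) gives the bound $e^{2s^2/h^2}+|s|h^2/2$. The lemma follows because $e^a+c\le e^{a+c}$ for $a,c\ge0$. □

## 4. Comparison to Gupta, Huang, and Rusmevichientong

### 4.1. Structure of the Argument

The two proofs agree up to (6). GHR then bound $\sup|D|$ in four pieces, each relying on outside results.

| Piece | Results invoked by GHR |
|---|---|
| Centered in-sample bias | Sauer's lemma; the argument for Pollard (1990, Eq. 7.4); an Orlicz bound on the random envelope (Gupta and Rusmevichientong, 2021, Lemma A.1) |
| Centered forward half of $B$ | Sauer's lemma; the argument for Pollard (1990, Eq. 7.2) |
| Centered backward half of $B$ | The same two results |
| Difference of the means | An approximate Stein lemma (Gupta and Rusmevichientong, 2021, Lemma C.2) |

Here the single estimate (9), with Lemma 2, replaces all four. Our bound on (11) is a version of the approximate Stein lemma, proved in place. The maximal inequalities and the envelope bound are not needed.

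The saving comes from (8). One could shorten GHR's proof by replacing chaining with a union bound, but the usual argument would still center the process, introduce an independent copy of the data, attach random signs, and control a random envelope. The copy and the signs supply randomness that survives once the decisions have been fixed. Identity (8) finds that randomness in the estimator itself.

For this to work, the bias and the correction must stay together. Formula (11) holds for every bounded measurable $g$, so the expression in parentheses is $\mathbb E[U\mid Y=y]$ times the density of $Y$. The correction contributes its first term and the in-sample bias its second. Each is of order one, and only their difference is of order $h^2$.

### 4.2. Rates of Convergence

For fixed $\epsilon$, inequality (4) has the same order as GHR's bound in $n$, $m$, $V$ and $h$, and it holds on the same range $0<h<1$. The dependence on the confidence level is better. Up to a constant, the factor $\sqrt{\log n}\,\log(2/\epsilon)$ is reduced to $\sqrt{\log n+\log(2/\epsilon)}$, so the uniform error has a sub-Gaussian upper tail.

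## References

Chen, Jiafeng, Lihua Lei, Timothy Sudijono, Liyang Sun, and Tian Xie (2025). "Compound selection decisions: An almost SURE approach". arXiv:2511.11862, version of June 2026.

Gupta, Vishal, Michael Huang, and Paat Rusmevichientong (2024). "Debiasing in-sample policy performance for small-data, large-scale optimization". In: *Operations Research*. DOI: 10.1287/opre.2022.2377.

Gupta, Vishal, Michael Huang, and Paat Rusmevichientong (n.d.). "Technical note: Simplifying the analysis of the Stein-correction in the small-data, large-scale optimization regime". USC Marshall School of Business.

Gupta, Vishal and Paat Rusmevichientong (2021). "Small-data, large-scale linear optimization with uncertain objectives". In: *Management Science* 67.1, pp. 220–241.

Oliveira, Natalia L., Jing Lei, and Ryan J. Tibshirani (2024). "Unbiased risk estimation in the normal means problem via coupled bootstrap techniques". In: *Electronic Journal of Statistics*. arXiv:2111.09447.

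Pollard, David (1990). *Empirical Processes: Theory and Applications*. Institute of Mathematical Statistics.

Sauer, Norbert (1972). "On the density of families of sets". In: *Journal of Combinatorial Theory, Series A* 13.1, pp. 145–147.

Vapnik, Vladimir N. and Alexey Ya. Chervonenkis (1971). "On the uniform convergence of relative frequencies of events to their probabilities". In: *Theory of Probability and Its Applications* 16.2, pp. 264–280.

Wainwright, Martin J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.
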